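\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rmrk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\boldsymbol{\mathcal{E}}}
\newcommand{\El}{\underline{\mathcal{E}}}
\newcommand{\Eu}{\overline{\mathcal{E}}}
\newcommand{\pl}{\underline{\varphi}}
\newcommand{\pu}{\overline{\varphi}}
\newcommand{\gl}{\underline{g}}
\newcommand{\gu}{\overline{g}}
\newcommand{\Gl}{\underline{\Gamma}}
\newcommand{\Gu}{\overline{\Gamma}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\begin{frontmatter}

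\title{\textbf{An Exact Hardness Threshold for Efficient Solutions of Box-Constrained Generalized-Hukuhara Linear Least Squares Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent Ghosh, Debnath, Chauhan and Castillo fit interval-valued data by seeking an efficient solution of a sum of squared $gH$-residuals. This article studies how well a polynomial-time method can perform this task for linear models with an unrestricted number of parameters. A fit is called $\delta$-efficient if no other fit improves both endpoints of its error interval beyond $\delta$ times the norm of that interval. The relative width $\omega$ of the data is the Lipschitz constant of the predicted radii with respect to the predicted midpoints. For box-constrained problems and every $\omega>0$, a variational formula for the threshold $\Theta(\omega)$ is derived. If $\delta>\Theta(\omega)$, a constant number of real-valued least squares fits produces a $\delta$-efficient solution. If $\delta<\Theta(\omega)$, finding one is NP-hard. It is shown that $\Theta(\omega)=\omega^2$ for $\omega\le 1/6$ and that $\Theta(\omega)\to1/4$ as $\omega\to\infty$. Thus, for box-constrained problems of unrestricted width, fitting the midpoints alone has the best possible polynomial-time guarantee unless P${}={}$NP. For unconstrained problems and sufficiently small $\omega$, the threshold lies between $\omega^2-24\omega^5$ and $\omega^2$. In particular, finding an efficient solution is NP-hard under every positive bound on the relative width, even without constraints.
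\end{abstract}

\begin{keyword}
Interval-valued functions\sep $gH$-difference\sep Efficient solution\sep Least squares problems\sep Hardness of approximation.
\\ \vspace{0.4cm}
AMS Mathematics Subject Classification (2020): 90C60 $\cdot$ 90C29 $\cdot$ 65G40
\end{keyword}
\end{frontmatter}

\section{Introduction}

When the inputs and outputs of a regression problem are intervals, the error of a fit can be measured by an interval as well. Intervals are only partially ordered, so one looks for an efficient fit, that is, one whose error no other fit dominates. In this article, we ask how close to an efficient fit a polynomial-time method can get, and how the answer depends on the width of the data.

\subsection{Literature Survey}

Using Moore's arithmetic \cite{moore} and the generalized Hukuhara difference ($gH$-difference) \cite{stefanini}, Ghosh et al.\ \cite{ghosh} developed gradient methods for optimization problems with interval-valued functions. Their application is a least squares problem whose objective is the sum of the interval products of the $gH$-residuals with themselves. They suggest that the $\mathcal W$-$gH$-gradient method readily supplies an efficient parameter vector, and they list constrained least squares among the future directions. A $gH$-subgradient method and a lasso problem were studied in \cite{lasso}.

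Other interval regression models lead to real-valued objectives. Diamond \cite{diamond} and Blanco-Fern\'andez et al.\ \cite{blanco} minimize squared distances between intervals. Inuiguchi and Tanino \cite{inuiguchi} treat real inputs and interval outputs by linear and quadratic programming.

Complexity has been studied mainly for a different problem, in which every interval encloses an unknown real datum. \v{C}ern\'y et al.\ \cite{cerny} showed that elementary questions on the set of all possible least squares estimates are intractable, and Hlad\'ik and \v{C}ern\'y \cite{hladik} showed that tight bounds on the residual errors are NP-hard to compute. Absolute values of the unknowns, which enter the present problem through the predicted radii, are also a known source of NP-hardness \cite{mangasarian}. None of these results concerns efficient solutions of an interval-valued error function. We know of no earlier approximation guarantee or hardness result for the problem of \cite{ghosh}.

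The closest work in technique is that of Guruswami et al.\ \cite{grsw} and Bri\"et et al.\ \cite{brs}. They encode Smooth Label Cover in a linear subspace and use the central limit theorem to distinguish basis vectors from spread vectors. We use both ideas. The principle that one extremal problem can yield an algorithm together with a matching hardness result is familiar from Raghavendra's work on constraint satisfaction \cite{raghavendra}. The results below do not use the Unique Games Conjecture.

\subsection{Motivation and Contribution of the Paper}

The rate analysis in \cite{ghosh} assumes strong convexity, whereas the least squares objective is in general nonconvex, even for a linear model. One may hope that better directions or step lengths would still deliver efficient solutions. We determine the limit of all such improvements.

We consider linear models and measure the quality of a fit by $\delta$-efficiency (Definition \ref{deff}); the case $\delta=0$ is efficiency. The data are classified by their relative width $\omega$ (Definition \ref{dwidth}). We define a function $\Theta$ by an extremal problem over random vectors in $\R^4$ and prove the following for every $\omega>0$.
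\begin{enumerate}[(i)]
\item For $\delta>\Theta(\omega)$, a $\delta$-efficient solution over any polyhedron, including the whole space, is found by a number of real-valued least squares fits that depends only on $\omega$ and $\delta$ (Theorem \ref{talg}).
\item For $\delta<\Theta(\omega)$, finding a $\delta$-efficient solution over a box is NP-hard (Theorem \ref{tbox}).
\item One has $\Theta(\omega)=\omega^2$ if $\omega\le1/6$, and always $\frac14-\frac3{4\omega^2}\le\Theta(\omega)\le\min\{\omega^2,\frac14\}$ (Theorem \ref{tvalues}).
\item If $\omega$ is sufficiently small, then the unconstrained problem, which is the form posed in \cite{ghosh}, is NP-hard for $\delta<\omega^2-24\omega^5$ (Theorem \ref{tfree}).
\end{enumerate}
The lower bounds use general design matrices with a growing number of columns. They make no claim about polynomial or logistic fitting in one variable.

\subsection{Delineation}

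Section \ref{sprel} fixes the problem and the terminology. Section \ref{sthr} studies the function $\Theta$. The algorithm is presented in Section \ref{salg} and the lower bounds in Section \ref{shard}. Section \ref{sconc} lists the remaining questions. Three lemmas are proved in the appendices.

\section{Preliminaries and Terminologies}\label{sprel}

The Euclidean norm and the spectral norm are denoted by $\|\cdot\|$. The absolute value of a vector is taken componentwise, and $x_+=\max\{x,0\}$. Finite sets carry the uniform probability measure.

\subsection{The Least Squares Problem for Interval-valued Data}

We write $\oplus$ and $\odot$ for Moore's addition and multiplication. For $\mathbf A=[\underline a,\overline a]$ and $\mathbf B=[\underline b,\overline b]$, the interval $\mathbf A\ominus_{gH}\mathbf B$ has the endpoints $\underline a-\underline b$ and $\overline a-\overline b$, taken in increasing order. We write $\mathbf A\prec\mathbf B$ if $\underline a\le\underline b$, $\overline a\le\overline b$ and $\mathbf A\ne\mathbf B$.

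An \emph{instance} consists of a nonempty rational polyhedron $\X\subseteq\R^p$ and $m$ observations
\[
\mathbf X_{kj}=[A_{kj}-R_{kj},\,A_{kj}+R_{kj}],\qquad \mathbf Y_k=[y_k-s_k,\,y_k+s_k],
\]
where $A,R,y,s$ are rational and $R,s$ are nonnegative. For the linear model, the problem of \cite[Section 6]{ghosh} is
\begin{equation}\label{elsq}
\min_{\beta\in\X}\ \EE(\beta)=\bigoplus_{k=1}^m\mathbf Z_k(\beta)\odot\mathbf Z_k(\beta),
\qquad
\mathbf Z_k(\beta)=\Big(\bigoplus_{j=1}^p\beta_j\odot\mathbf X_{kj}\Big)\ominus_{gH}\mathbf Y_k,
\end{equation}
with $\X=\R^p$ in \cite{ghosh}. We put $\EE=[\El,\Eu]$. The \emph{midpoint residuals} and the \emph{radius residuals} are
\[
u(\beta)=A\beta-y\qquad\text{and}\qquad v(\beta)=R|\beta|-s.
\]
For real $u$ and $v$, define
\[
\pu(u,v)=(|u|+|v|)^2,\qquad \pl(u,v)=u^2-v^2-2|v|\,(|u|-|v|)_+ .
\]
Thus $\pl=(|u|-|v|)^2$ if $|u|\ge|v|$, and $\pl=u^2-v^2$ otherwise. For $\lambda\in[0,1]$, let $\varphi_\lambda=\lambda\pl+(1-\lambda)\pu$ and $\mathcal E_\lambda=\lambda\El+(1-\lambda)\Eu$.

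\begin{lem}\label{lbasic}
The following statements hold.
\begin{enumerate}[(i)]
\item $\El=\sum_k\pl(u_k,v_k)$ and $\Eu=\sum_k\pu(u_k,v_k)$.
\item $|\pl|\le\pu$ and $u^2\le\varphi_{1/2}(u,v)\le u^2+\frac14\pu(u,v)$.
\item Let $\varphi\in\{\pl,\pu\}$, let $u,v,u',v'$ be vectors, and let $\Delta=\|u-u'\|+\|v-v'\|$. Then
\[
\Big|\sum_k\varphi(u'_k,v'_k)-\sum_k\varphi(u_k,v_k)\Big|\le2\Delta\Big(\sum_k\pu(u_k,v_k)\Big)^{1/2}+\Delta^2 .
\]
The same holds with expectations and $L^2$ norms.
\end{enumerate}
\end{lem}
\begin{proof}
See \ref{abasic}.
\end{proof}

\subsection{Approximate Efficiency and Relative Width}

By Lemma \ref{lbasic}, the interval norm $\max\{|\El|,|\Eu|\}$ of the error equals $\Eu$. The following is a scale-free version of the usual notion of an approximate solution in vector optimization \cite{loridan}.

\begin{dfn}\label{deff}
(\emph{$\delta$-efficient solution}). Let $\delta\ge0$. A point $\beta'\in\X$ \emph{$\delta$-dominates} $\beta\in\X$ if
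\[
\EE(\beta')\prec\big[\El(\beta)-\delta\Eu(\beta),\ \Eu(\beta)-\delta\Eu(\beta)\big].
\]
If no point of $\X$ $\delta$-dominates $\beta$, then $\beta$ is \emph{$\delta$-efficient}.
\end{dfn}

The $0$-efficient solutions are the efficient solutions of \cite{ghosh}. A $\delta$-efficient solution is $\delta'$-efficient for every $\delta'\ge\delta$.

\begin{dfn}\label{dwidth}
(\emph{Relative width}). An instance has relative width at most $\omega$ if
\[
\|v(\beta)-v(\beta')\|\le\omega\,\|u(\beta)-u(\beta')\|\quad\text{for all }\beta,\beta'\in\X .
\]
\end{dfn}

This condition does not involve the outputs $\mathbf Y_k$, and it is unaffected by the units of the individual features. It holds whenever $\|R\|\le\omega\,\sigma_{\min}(A)$, where $\sigma_{\min}(A)=\min_{\|\beta\|=1}\|A\beta\|$.

\begin{rmrk}\label{rzero}
If $\omega=0$, then $v$ is constant on $\X$, and minimizing $\Eu=\|u\|^2+2\sum_k|v_k||u_k|+\|v\|^2$ is a convex quadratic program. All minimizers have the same $u$, and hence the same $\EE$. So they are efficient, and one can be computed in polynomial time \cite{ktk}.
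\end{rmrk}

\begin{example}
The $\mathcal W$-$gH$-gradient method of \cite{ghosh} stops when $0\in D_j\EE(\beta)$ for all $j$. In \cite[Section 6]{ghosh}, $D_j\EE$ is evaluated as $2\odot\bigoplus_k\mathbf Z_k\odot\mathbf X_{kj}$. This test does not ensure $\delta$-efficiency for any fixed $\delta<1$. Take
\[
A=\begin{pmatrix}1&1\\0&\varepsilon\end{pmatrix},\quad R=0,\quad y=0,\quad s=(1,0)^T,\quad\beta=\varepsilon^{-2}(-1,1)^T .
\]
Then $\mathbf Z_1=[-1,1]$ and $\mathbf Z_2=[\varepsilon^{-1},\varepsilon^{-1}]$. The two test intervals are $[-2,2]$ and $[0,4]$, so $\beta$ is accepted. However, $\EE(\beta)=[\varepsilon^{-2}-1,\varepsilon^{-2}+1]$ and $\EE(0)=[-1,1]$. Hence $\beta$ is $\delta$-dominated for every $\delta<1/(1+\varepsilon^2)$.
\end{example}

\section{The Threshold Function}\label{sthr}

Think of $(a,b)$ as the pair of residuals of a random observation at the current fit, and of $(a+d,b+e)$ as the pair at a better fit. If $d$ is correlated with some function of $(a,b)$, then that function gives a search direction. The following definition describes the improvements for which there is no such direction.

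\begin{dfn}\label{dtheta}
(\emph{Pattern and threshold}). A \emph{pattern} is a finitely supported random vector $(a,b,d,e)\in\R^4$ with $\Ex[d\mid a,b]=0$. Its size is $S=\Ex\,\pu(a,b)$, and its gains are
\[
\Gl=\Ex\big[\pl(a,b)-\pl(a+d,b+e)\big],\qquad
\Gu=\Ex\big[\pu(a,b)-\pu(a+d,b+e)\big].
\]
For $\omega>0$, let
\[
\Theta(\omega)=\sup\left\{\frac{\min\{\Gl,\Gu\}}{S}\ :\ S>0,\ \ \Ex e^2\le\omega^2\,\Ex d^2\right\}.
\]
\end{dfn}

The function $\Theta$ is nonnegative and nondecreasing.

\begin{thm}\label{tvalues}
For every $\omega>0$,
\[
\frac14-\frac3{4\omega^2}\le\Theta(\omega)\le\min\Big\{\omega^2,\frac14\Big\}.
\]
If $\omega\le1/6$, then $\Theta(\omega)=\omega^2$.
\end{thm}
\begin{proof}
Lemma \ref{lbasic}(ii) gives, for all real $a,b,d,e$,
\begin{equation}\label{emid}
\varphi_{1/2}(a+d,b+e)\ge(a+d)^2\ge\varphi_{1/2}(a,b)-\tfrac14\pu(a,b)+2ad+d^2 .
\end{equation}
Taking expectations, we get $(\Gl+\Gu)/2\le S/4$. Hence $\Theta\le1/4$.

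Next, let $\omega<1$ and $\nu=(1-\omega^2)/\omega^2$. By the Cauchy--Schwarz inequality,
\[
\pu(a+d,b+e)+\nu e^2\ge(1-\omega^2)\big(|a+d|+|b+e|+|e|\big)^2\ge(1-\omega^2)\big(|a+d|+|b|\big)^2 .
\]
Expanding the last square and using $|a+d|\ge|a|+\sgn(a)d$, we obtain
\begin{equation}\label{enarrow}
\pu(a+d,b+e)+\nu(e^2-\omega^2d^2)\ge(1-\omega^2)\big(\pu(a,b)+2\sgn(a)(|a|+|b|)\,d\big).
\end{equation}
Taking expectations gives $\Gu\le\omega^2S$ whenever $\Ex e^2\le\omega^2\Ex d^2$. This proves the upper bound.

For the lower bound, let $(a,b,d,e)$ equal each of $(1,1,\pm\sqrt3/\omega,-1)$ with probability $1/4$, and $(0,0,0,\sqrt2)$ with probability $1/2$. Then $\Ex e^2=\omega^2\Ex d^2=3/2$, $S=2$ and $\Gl=\Gu=\frac12(1-3/\omega^2)$.

Finally, let $\omega\le1/6$ and $t=\omega/\sqrt{1-\omega^2}<0.17$. Take
\[
a=b=\tfrac12,\qquad d=\pm t\ \text{ with equal probabilities},\qquad e=-\omega^2(1+d).
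\]
Then $S=1$, $\pl(a,b)=0$ and $\Ex e^2=\omega^4(1+t^2)=\omega^2\Ex d^2$. The numbers $a+d$ and $b+e$ are positive, with sum $(1-\omega^2)(1+d)$. Therefore,
\[
\Gu=1-(1-\omega^2)^2(1+t^2)=\omega^2 .
\]
The values of $\pl(a+d,b+e)$ at $d=t$ and $d=-t$ are, respectively,
\[
\frac{t^2(1+t+2t^2)^2}{(1+t^2)^2}\qquad\text{and}\qquad-\frac{t(1-t)(1-t+2t^2)}{(1+t^2)^2}.
\]
Since $\omega^2=t^2/(1+t^2)$ and $t<0.17$, it follows that
\[
\Gl-\omega^2=\frac{t\,(1-5t+t^2-9t^3-4t^4-4t^5)}{2(1+t^2)^2}>0 .
\]
Hence $\Theta(\omega)\ge\omega^2$.
\end{proof}

Inequalities \eqref{emid} and \eqref{enarrow} resemble subgradient inequalities with an error proportional to $\pu(a,b)$. An inequality of this kind exists at every level above the threshold. Call $\psi:\R^2\to\R$ \emph{simple} if $\psi(0,0)=0$ and the punctured plane splits into finitely many sectors, bounded by rational rays, on each of which $\psi(a,b)$ is a rational multiple of $|a|+|b|$.

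\begin{lem}\label{ldual}
Let $\omega>0$ and $\delta>\Theta(\omega)$. There exist a rational $\lambda\in(0,1)$, numbers $\nu\ge0$ and $\sigma>0$, and a simple function $\psi$ such that, for all real $a,b,d,e$,
\begin{equation}\label{edual}
\varphi_\lambda(a+d,b+e)+\nu(e^2-\omega^2d^2)\ge\varphi_\lambda(a,b)-\delta\,\pu(a,b)+\psi(a,b)\,d+\sigma d^2 .
\end{equation}
\end{lem}
\begin{proof}
See \ref{adual}.
\end{proof}

\section{Repeated Midpoint Fitting Method}\label{salg}

Fix $\omega>0$ and $\delta>\Theta(\omega)$. Choose rational numbers with $\Theta(\omega)<\delta_1<\delta_2<\delta$, and apply Lemma \ref{ldual} with $\delta_1$. Since $\psi$ is simple, $\psi^2\le B\pu$ for some constant $B$. Choose a rational $\alpha>0$ and then an integer $J\ge1$ such that
\[
\delta_1+\tfrac12\alpha B\le\delta_2,\qquad q:=1-2\alpha\sigma>0,\qquad q^J\le2\alpha(\delta-\delta_2).
\]
All these choices depend only on $\omega$ and $\delta$.

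\begin{algorithm}[H]
\caption{Repeated midpoint fitting for problem \eqref{elsq}}\label{algo}
\begin{algorithmic}[1]
\REQUIRE An instance of relative width at most $\omega$.
\STATE Compute $\beta^0\in\argmin_{\beta\in\X}\|A\beta-y\|^2$.
\FOR{$j=0,1,\ldots,J-1$}
\STATE Set $w^j_k=\psi\big(u_k(\beta^j),v_k(\beta^j)\big)$ for $k=1,\ldots,m$.
\STATE Compute $\beta^{j+1}\in\argmin_{\beta\in\X}\|A\beta-(A\beta^j-\alpha w^j)\|^2$.
\ENDFOR
\STATE Return an iterate $\hat\beta$ with the least value of $W=\mathcal E_\lambda-\delta_2\Eu$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{talg}
\emph{(Upper bound).} Fix $\omega>0$ and $\delta>\Theta(\omega)$. On every instance of relative width at most $\omega$, Algorithm \ref{algo} returns a $\delta$-efficient solution in polynomial time. On every instance, whatever its width, $\beta^0$ is $\frac14$-efficient.
\end{thm}
\begin{proof}
The algorithm solves a constant number of rational convex quadratic programs, and each can be solved exactly in polynomial time \cite{ktk}.

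We follow the usual distance estimate for projected subgradient methods. Suppose that $\beta'$ $\delta$-dominates $\hat\beta$. Then $\Eu(\beta')\le\Eu(\hat\beta)$. Since $0<\lambda<1$, we also have
\begin{equation}\label{egamma}
\gamma:=W(\hat\beta)-\mathcal E_\lambda(\beta')>(\delta-\delta_2)\,\Eu(\hat\beta)\ge0 .
\end{equation}
Let $\Delta_j=\|A(\beta'-\beta^j)\|^2$. Apply \eqref{edual} to each observation, with $(a,b)$ its residuals at $\beta^j$ and $(a+d,b+e)$ its residuals at $\beta'$, and sum. By Definition \ref{dwidth}, the terms containing $\nu$ have a nonpositive sum. Hence
\[
\mathcal E_\lambda(\beta')\ge\mathcal E_\lambda(\beta^j)-\delta_1\Eu(\beta^j)+\langle w^j,A(\beta'-\beta^j)\rangle+\sigma\Delta_j .
\]
The point $A\beta^{j+1}$ is the projection of $A\beta^j-\alpha w^j$ onto the polyhedron $A\X$, and $\|w^j\|^2\le B\,\Eu(\beta^j)$. Therefore,
\begin{align*}
\Delta_{j+1}&\le\Delta_j+2\alpha\langle w^j,A(\beta'-\beta^j)\rangle+\alpha^2\|w^j\|^2\\
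&\le q\Delta_j+2\alpha\big(\mathcal E_\lambda(\beta')-W(\beta^j)\big)\ \le\ q\Delta_j-2\alpha\gamma .
\end{align*}
Thus $0\le\Delta_J\le q^J\Delta_0-2\alpha\gamma$. As $A\beta^0$ is the projection of $y$, we have $\Delta_0\le\|u(\beta')\|^2\le\Eu(\hat\beta)$. So $\gamma\le(\delta-\delta_2)\Eu(\hat\beta)$, which contradicts \eqref{egamma}.

For the last claim, Lemma \ref{lbasic}(ii) gives, for every $\beta'\in\X$,
\[
\mathcal E_{1/2}(\beta')\ge\|u(\beta')\|^2\ge\|u(\beta^0)\|^2\ge\mathcal E_{1/2}(\beta^0)-\tfrac14\Eu(\beta^0).\qedhere
\]
\end{proof}

\begin{rmrk}
For general $\omega$, the function $\psi$ comes from a separation argument. For $\omega\le1/6$, inequality \eqref{enarrow} can replace that argument. The direction $w^j$ is then, up to scaling, a small perturbation of the vector with entries $\sgn(u_k)(|u_k|+|v_k|)$.
\end{rmrk}

\section{Lower Bounds for All Polynomial-Time Methods}\label{shard}

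A search problem is called NP-hard if a polynomial-time algorithm for it implies P${}={}$NP.

\subsection{A Hard Problem on Subspaces}\label{ssub}

Let $V$ be a finite set. For $c=(c_i)_{i\in V}\in(\R^n)^V$, put
\[
\|c\|_{(2)}=\big(\Ex_i\|c_i\|^2\big)^{1/2},\qquad\|c\|_{(\infty)}=\Ex_i\|c_i\|_\infty .
\]
We call $c$ a \emph{labeling} if every $c_i$ is a standard basis vector, and \emph{$\eta$-spread} if $\|c\|_{(\infty)}\le\eta\|c\|_{(2)}$.

\begin{lem}\label{lbrs}
(See \cite{grsw,brs}). For every $\eta\in(0,1)$ there is an $n$ such that, given a rational subspace $\CC\subseteq(\R^n)^V$, it is NP-hard to distinguish the following cases:
\begin{enumerate}[(a)]
\item $\CC$ contains a labeling;
\item every element of $\CC$ is $\eta$-spread.
\end{enumerate}
\end{lem}
\begin{proof}
We use the numbering of the arXiv version of \cite{brs}. Its Section 3.1 associates a subspace $\CC$, defined by integer equations, with each instance of the NP-hard Smooth Label Cover problem in its Theorem 2.1. For a positive instance, $\CC$ contains a labeling.

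Lemma 3.3 of \cite{brs}, which also holds over $\R$, concerns $\tau\in(0,1)$ and linear maps $f$ from $\R^n$ to normed spaces with three properties: $\|f(z)\|\le\|z\|$; the standard basis vectors have images of norm $1$; and $\|f(z)\|>(\tau+\varepsilon)\|z\|$ forces $\|z\|_4/\|z\|$ to exceed a positive constant depending only on $\varepsilon$. It states that, for each $\varepsilon>0$, the parameters can be chosen so that every negative instance satisfies $\Ex_i\|f(c_i)\|\le(\tau+4\varepsilon)\|c\|_{(2)}$ on $\CC$. Take for $f$ the identity map into $\ell_\infty^n$, and take $\tau=\varepsilon=\eta/5$.
\end{proof}

Both reductions below use the following construction. Let $T$ and $\Omega$ be finite sets. For $\tau\in T$, let $a_\tau$ be a rational number and let $d_\tau:\Omega\to\mathbb Q$ have mean zero. For a function $f$ of mean zero on $\Omega$ and $z\in\R^n$, write
\[
f[z](o)=\sum_{\ell=1}^nz_\ell f(o_\ell),\qquad o\in\Omega^n .
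\]
Then $f[z]$ has mean zero and second moment $\|z\|^2\Ex f^2$. If $z$ is a standard basis vector, then $f[z]$ has the same law as $f$. Let $\mathcal I=V\times T\times\Omega^n$ and $N=|\mathcal I|$. Define $Dc\in\R^{\mathcal I}$ by $(Dc)_{i\tau o}=d_\tau[c_i](o)$. With $\Ex d^2$ denoting the average over $T\times\Omega$,
\begin{equation}\label{eD}
\|Dc\|^2=N\,\|c\|_{(2)}^2\,\Ex d^2 .
\end{equation}

Given a rational point $\beta^\circ\in\R^p$ and an injective rational linear map $\Xi:\CC\to\R^p$, every $\beta\in\R^p$ has a unique decomposition
\[
\beta=\beta^\circ+\Xi c+h,\qquad c=c(\beta)\in\CC,\quad h=h(\beta)\perp\Xi\CC .
\]
The maps $c(\cdot)$ and $h(\cdot)$ are affine, rational and computable in polynomial time. Our instances have two kinds of observations.
\begin{itemize}
\item There are $N$ \emph{main observations}, with $u_{i\tau o}(\beta)=a_\tau+(Dc)_{i\tau o}$. Their radius residuals will be specified in each reduction.
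\item There are $p$ \emph{penalty observations}, with $u(\beta)=Kh$ and $v(\beta)=0$, where $K$ is a large integer. They add $K^2\|h\|^2$ to both $\El$ and $\Eu$.
\end{itemize}

To prove that finding a $\delta$-efficient solution is NP-hard, it suffices to verify the following for some rational $\eta\in(0,1)$ that does not depend on $n$ or $\CC$:
\begin{equation}\label{egoal}
\begin{gathered}
\text{if $\CC$ contains a labeling, $\beta\in\X$ and $c(\beta)$ is $\eta$-spread,}\\
\text{then $\beta$ is $\delta$-dominated.}
\end{gathered}
\end{equation}
Indeed, for a $\delta$-efficient $\beta$, the vector $c(\beta)$ is then not $\eta$-spread in case (a) of Lemma \ref{lbrs}, and it is $\eta$-spread in case (b). This can be tested in rational arithmetic.

\subsection{Box-Constrained Problems}

\begin{thm}\label{tbox}
\emph{(Matching lower bound).} Let $\omega>0$ and $0\le\delta<\Theta(\omega)$. Finding a $\delta$-efficient solution of \eqref{elsq} is NP-hard on instances of relative width at most $\omega$ in which $\X$ is a bounded box.
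\end{thm}
\begin{proof}
\emph{Step 1: a rational pattern.} Choose a pattern with $\min\{\Gl,\Gu\}>\delta S$ and $\Ex e^2\le\omega^2\Ex d^2$. After adding to $d$ a small multiple of an independent random sign, we have
\begin{equation}\label{estrict}
\Gl>\delta S,\qquad\Gu>\delta S,\qquad\omega_1^2:=\Ex e^2/\Ex d^2<\omega^2 .
\end{equation}
Round the values and probabilities to rational numbers, and subtract from $d$ its conditional mean. A sufficiently fine rounding preserves \eqref{estrict}. So we may assume that the pattern is $(a_\tau,b_\tau,d_\tau(o),e_\tau(o))$, with $(\tau,o)$ uniform on a finite set $T\times\Omega$, with rational values, and with every $d_\tau$ of mean zero.

Since $\pl$ and $\pu$ are even in $v$, we may change the signs of $b_\tau$ and $e_\tau$ together. Thus we may also assume that $\mu_\tau:=\Ex_oe_\tau(o)\ge0$. Put $f_\tau=e_\tau-\mu_\tau$, and let $M\ge1$ be an integer bounding all of $|b_\tau|$, $\mu_\tau$ and $|f_\tau|$. In this proof, the constants in $O(\cdot)$ depend only on the pattern.

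\smallskip
\emph{Step 2: the instance.} There is one parameter $\beta_{i\tau o}$ for each element of $\mathcal I$, and one parameter $\beta_{ix}$ for each $i\in V$ and $x\in\{-1,1\}^n$. The box $\X$ is given by $0\le\beta_{i\tau o}\le2M$ and $|\beta_{ix}|\le1$. Define
\[
\beta^\circ_{i\tau o}=M,\quad\beta^\circ_{ix}=0,\qquad(\Xi c)_{i\tau o}=f_\tau[c_i](o),\quad(\Xi c)_{ix}=\langle c_i,x\rangle .
\]
The radius residuals of the main observations are
\[
v_{i\tau o}(\beta)=|\beta_{i\tau o}|+\mu_\tau\,\Ex_x|\beta_{ix}|-(M-b_\tau).
\]
They have the form $R|\beta|-s$ with $R\ge0$ and $s\ge0$.

\smallskip
\emph{Step 3: the relative width.} Let two points of $\X$ differ by $\Xi c+h$, where $h\perp\Xi\CC$. Their values of $\Ex_x|\beta_{ix}|$ differ by at most $\Ex_x|\langle c_i,x\rangle|+\|h\|\le\|c_i\|+\|h\|$. Since $\beta_{i\tau o}\ge0$ on $\X$, their radius residuals differ by
\[
f_\tau[c_i](o)+\mu_\tau\zeta_i,\qquad\text{where }|\zeta_i|\le\|c_i\|,
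\]
up to an error of at most $2M\|h\|$ in each coordinate. Here $\zeta_i$ does not depend on $o$, and $f_\tau[c_i]$ has mean zero. So the mean square over $o$ of the displayed expression is at most $\|c_i\|^2\,\Ex_oe_\tau^2$. By \eqref{eD}, the differences $\Delta u$ and $\Delta v$ of the residual vectors satisfy
\begin{equation}\label{ewidth}
\|\Delta v\|\le\omega_1\|Dc\|+2M\sqrt N\,\|h\|,\qquad\|\Delta u\|^2=\|Dc\|^2+K^2\|h\|^2 .
\end{equation}
Hence the relative width is at most $\omega$ as soon as $\omega_1^2+4M^2N/K^2\le\omega^2$.

\smallskip
\emph{Step 4: verification of \eqref{egoal}.} Let $c^*\in\CC$ be a labeling and $\beta^*=\beta^\circ+\Xi c^*$. Then $\beta^*\in\X$. The residuals of a random main observation have the law of $(a+d,b+e)$ at $\beta^*$, and the law of $(a,b)$ at $\beta^\circ$. By \eqref{estrict}, there is a constant $\gamma>0$, independent of $n$ and $\CC$, such that
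\begin{equation}\label{eplant}
\mathcal E(\beta^*)\le\mathcal E(\beta^\circ)-\delta\Eu(\beta^\circ)-\gamma N\qquad\text{for }\mathcal E\in\{\El,\Eu\}.
\end{equation}
Let $\beta=\beta^\circ+\Xi c+h\in\X$, where $c$ is $\eta$-spread. The penalty observations contribute $(1-\delta)K^2\|h\|^2$ to $\mathcal E(\beta)-\delta\Eu(\beta)$, and $\delta<1/4$. There are two cases.
\begin{enumerate}[$\bullet$ \textbf{Case} 1.]
\item \emph{$\|h\|\le\eta$.} Then $\|c_i\|_1=\max_x|\langle c_i,x\rangle|\le1+\|h\|\le2$ for all $i$. Therefore,
\[
\|c\|_{(2)}^2\le2\|c\|_{(\infty)}\le2\eta\|c\|_{(2)},\qquad\text{so}\quad\|c\|_{(2)}\le2\eta .
\]
By \eqref{eD} and \eqref{ewidth}, the main residual vectors at $\beta$ and $\beta^\circ$ differ by $O(\eta\sqrt N)$ in norm. By Lemma \ref{lbasic}(iii), their contributions to either endpoint differ by $O(\eta N)$. We fix $\eta$ small enough in terms of $\gamma$ and the pattern. Then \eqref{eplant} shows that $\beta^*$ $\delta$-dominates $\beta$.

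\item \emph{$\|h\|>\eta$.} At every point of $\X$ we have $\|c_i\|_1\le\|\Xi c\|\le\|\beta-\beta^\circ\|\le M\sqrt p$. So the main observations contribute $O(Np)$ in absolute value to either endpoint, both at $\beta$ and at $\beta^*$. Since $N\le p$, the point $\beta^*$ $\delta$-dominates $\beta$ when $K$ is a sufficiently large constant multiple of $p/\eta$.
\end{enumerate}
Such a $K$ can also be taken to satisfy the requirement of Step 3. The instance is constructed in polynomial time because $n$ is a constant.
\end{proof}

Theorems \ref{tvalues}, \ref{talg} and \ref{tbox} give the following.

\begin{cor}
Assume P${}\ne{}$NP, and consider box-constrained instances of \eqref{elsq}. For relative width at most $\omega>0$, the infimum of the $\delta$ for which a $\delta$-efficient solution can be found in polynomial time is $\Theta(\omega)$. It equals $\omega^2$ if $\omega\le1/6$. If the width is unrestricted, the infimum is $1/4$, and it is attained by the least squares fit of the midpoints.
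\end{cor}

\subsection{Unconstrained Problems}

In the last proof, the box forced every spread vector to be short. Without the box, spread vectors of every length have to be dominated. We achieve this with a strongly skewed variable $d_2$. Its $L^1$ norm is far below its $L^2$ norm, whereas these norms are comparable for a nearly Gaussian sum of its copies. The term $2|u||v|$ of $\pu$ therefore penalizes spread vectors much more than labelings.

\begin{thm}\label{tfree}
\emph{(Lower bound without constraints).} There is an $\omega_0>0$ with the following property. If $0<\omega\le\omega_0$ and $0\le\delta<\omega^2-24\omega^5$, then finding a $\delta$-efficient solution of \eqref{elsq} is NP-hard on instances with $\X=\R^p$ and $\|R\|\le\omega\,\sigma_{\min}(A)$.
\end{thm}

We first describe the instance. Let $\omega$ be small, and suppose that $\omega$ and $t=\omega/\sqrt{1-\omega^2}$ are both rational. Put
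\[
Q=\frac1{2\omega^2},\qquad\kappa=\frac{1.99\,t^2}{Q}\le5\omega^4 .
\]
Let $T=\{1,2\}$, and choose $\Omega$ so that it carries the following variables.
\begin{itemize}
\item For $\tau=1$, let $a_1=b_1=\frac12$, and let $d_1=\pm t/10$ with equal probabilities.
\item For $\tau=2$, let $a_2=\kappa$ and $b_2=1-\kappa$, and let $d_2$ be the variable of mean zero with values $-\kappa$ and $Q$. Its variance is $\kappa Q=1.99\,t^2$.
\item For both $\tau$, let $\xi_\tau=\pm\omega(1+d_\tau)$, with a uniform sign independent of $d_\tau$.
\end{itemize}
Averaging over $T\times\Omega$ gives $\Ex d^2=t^2$ and $\Ex\xi^2=\omega^2(1+t^2)=t^2$. In the construction of Section \ref{ssub}, take
\[
\X=\R^{\mathcal I},\quad\beta^\circ=0,\quad(\Xi c)_{i\tau o}=\xi_\tau[c_i](o),\quad v_{i\tau o}(\beta)=\omega|\beta_{i\tau o}|-b_\tau .
\]
Then $\|\Xi c\|=\|Dc\|$, so $\|A\beta\|^2=\|\Xi c\|^2+K^2\|h\|^2\ge\|\beta\|^2$. As $\|R\|=\omega$, we have $\|R\|\le\omega\,\sigma_{\min}(A)$.

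For $z\in\R^n$, let
\[
\gu(z)=\Ex_{\tau,o}\ \pu\big(a_\tau+d_\tau[z](o),\ \omega|\xi_\tau[z](o)|-b_\tau\big),
\]
and define $\gl$ from $\pl$ in the same way. Thus $\Eu(\Xi c)=N\,\Ex_i\gu(c_i)$ and $\El(\Xi c)=N\,\Ex_i\gl(c_i)$. Further, put
\[
r(z)=t\|z\|,\qquad\chi(z)=7Q\|z\|_\infty,\qquad
\tilde r(z)=\begin{cases}r(z),&\text{if }r(z)\le0.1,\\0,&\text{otherwise.}\end{cases}
\]

\begin{lem}\label{lest}
There is an absolute constant $C$ such that the following hold whenever $\omega$ is below an absolute constant, for all $n$, all $z\in\R^n$ and all $\delta_1\in[0,\omega^2]$.
\begin{enumerate}[(i)]
\item $(1-\delta_1)\gu+\chi\ge1+\tilde r^2+\frac12\tilde r-C\omega^2$.
\item $\gl-\delta_1\gu+\chi\ge-\frac12+\tilde r^2-0.023\,\tilde r-C\omega^2$.
\item $\gu+\chi\ge1-20\omega^5$.
\item If $z$ is a positive multiple of a standard basis vector and $t\le r\le0.1$, then
\[
\gu\le1+r^2+C\omega r\qquad\text{and}\qquad\gl\le-\tfrac12+r^2-0.025\,r+C\omega r .
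\]
If, in addition, $r=t$, then $\gu=1-\omega^2$.
\end{enumerate}
\end{lem}
\begin{proof}
See \ref{aest}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tfree}]
The values of $\omega$ for which $\omega$ and $t$ are rational are dense in $(0,1)$. We may decrease $\omega$ slightly and increase $\delta$. So it suffices to verify \eqref{egoal} for such an $\omega$ and for $\delta=\omega^2-24\omega^5$. Put
\[
\varepsilon=\omega^5,\qquad\delta_1=\delta+3\varepsilon,\qquad\eta=\frac{\varepsilon t}{7Q},
\]
and choose $K$ with $K^2\ge4(1+1/\varepsilon)$.

Let $\beta=\Xi c+h$, where $c$ is $\eta$-spread, and let $U=\Ex_i\gu(c_i)$. Since $\gu\ge r^2$, we have $U\ge t^2\|c\|_{(2)}^2$. Therefore,
\begin{equation}\label{echi}
\Ex_i\chi(c_i)\le7Q\eta\,\|c\|_{(2)}\le\varepsilon\sqrt U\le\varepsilon(1+U).
\end{equation}
Passing from $\Xi c$ to $\beta$ leaves the main midpoint residuals unchanged, and it moves $v$ by at most $\|h\|$. By Lemma \ref{lbasic}(iii), the main part of either endpoint changes by at most
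\[
2\|h\|\sqrt{NU}+\|h\|^2\le\varepsilon NU+(1+1/\varepsilon)\|h\|^2 .
\]
By the choice of $K$, the penalty $(1-\delta)K^2\|h\|^2$ is at least twice the last term. Thus, for $(\mathcal E,g)=(\El,\gl)$ and for $(\mathcal E,g)=(\Eu,\gu)$, inequality \eqref{echi} gives
\begin{equation}\label{eavg}
\frac{\mathcal E(\beta)-\delta\Eu(\beta)}N\ge\Ex_ig(c_i)-(\delta+2\varepsilon)U\ge\Ex_i\big(g-\delta_1\gu+\chi\big)(c_i)-\varepsilon .
\end{equation}
Let $\rho=\Ex_i\tilde r(c_i)\in[0,0.1]$. By Lemma \ref{lest}(i), (ii) and Jensen's inequality,
\begin{align}
(1-\delta)\Eu(\beta)/N&\ge1+\rho^2+\tfrac12\rho-(C+1)\omega^2,\label{eup}\\
\big(\El(\beta)-\delta\Eu(\beta)\big)/N&\ge-\tfrac12+\rho^2-0.023\,\rho-(C+1)\omega^2.\label{elow}
\end{align}
Let $c^*\in\CC$ be a labeling. Note that $\omega\le t\le2\omega$. There are two cases.
\begin{enumerate}[$\bullet$ \textbf{Case} 1.]
\item \emph{$\rho\ge t$.} Take $\beta^*=(\rho/t)\,\Xi c^*$, and compare \eqref{eup} and \eqref{elow} with Lemma \ref{lest}(iv) at $r=\rho$. As $\omega^2\le\omega\rho$, each lower bound exceeds the corresponding upper bound by at least $\big(0.002-(2C+1)\omega\big)\rho$. This is positive for small $\omega$, so $\beta^*$ $\delta$-dominates $\beta$.

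\item \emph{$\rho<t$.} Take $\beta^*=\Xi c^*$. By \eqref{elow} and Lemma \ref{lest}(iv),
\[
\big(\El(\beta)-\delta\Eu(\beta)-\El(\beta^*)\big)/N\ge0.002\,t-t^2-C\omega t-(C+1)\omega^2>0
\]
for small $\omega$. By \eqref{eavg} and Lemma \ref{lest}(iii), (iv),
\[
(1-\delta)\Eu(\beta)/N\ge(1-\delta_1)(1-20\omega^5)-\varepsilon>1-\delta-24\omega^5=\Eu(\beta^*)/N .
\]
Again $\beta^*$ $\delta$-dominates $\beta$.
\end{enumerate}
This proves \eqref{egoal}.
\end{proof}

Remark \ref{rzero} and Theorem \ref{tfree} give the following.

\begin{cor}
For $\X=\R^p$, an efficient solution of \eqref{elsq} can be found in polynomial time on instances of relative width $0$. For every fixed $\omega>0$, finding one is NP-hard on instances of relative width at most $\omega$.
\end{cor}

\section{Conclusion and Future Directions}\label{sconc}

For box-constrained linear least squares with $gH$-residuals, the boundary between polynomial-time solvability and NP-hardness of $\delta$-efficiency has been identified for every relative width. A pattern with large gains yields hard instances, and the absence of such a pattern yields a search direction. For unconstrained problems of small relative width, the boundary has been located to within $24\omega^5$. The following questions remain open.
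\begin{itemize}
\item A closed form of $\Theta(\omega)$ for $\omega>1/6$ has not been derived, and the case $\delta=\Theta(\omega)$ has not been decided.
\item It is not known whether the unconstrained threshold is strictly smaller than $\Theta(\omega)$.
\item One may ask for the corresponding thresholds for polynomial and logistic models, and for the lasso problem of \cite{lasso}.
\end{itemize}

\appendix

\section{Proof of Lemma \ref{lbasic}}\label{abasic}
\begin{proof}
(i) The $k$-th predicted interval has midpoint $(A\beta)_k$ and radius $(R|\beta|)_k$. Hence $\mathbf Z_k=[u_k-|v_k|,u_k+|v_k|]$. The products of its endpoints are $(|u_k|+|v_k|)^2$, $(|u_k|-|v_k|)^2$ and $u_k^2-v_k^2$. The largest is $\pu(u_k,v_k)$ and the smallest is $\pl(u_k,v_k)$.

(ii) The first inequality follows from the list of products. For the others, note that $\varphi_{1/2}=u^2+|v|\min\{|u|,|v|\}$ and $|u||v|\le\pu/4$.

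(iii) Both functions are continuous and piecewise quadratic, with partial derivatives bounded in absolute value by $2(|u|+|v|)$. Let $\Delta_k=|u_k-u_k'|+|v_k-v_k'|$. Integration along a segment bounds the change of the $k$-th term by $2(|u_k|+|v_k|)\Delta_k+\Delta_k^2$. Now sum over $k$, and use $\sum_k\Delta_k^2\le\Delta^2$ and the Cauchy--Schwarz inequality.
\end{proof}

\section{Proof of Lemma \ref{ldual}}\label{adual}
\begin{proof}
\emph{Separation.} Let $\theta=\Theta(\omega)$, and let $\mathcal Z\subseteq\R^3$ be the set of the vectors
\[
\big(\Gl-\theta S,\ \ \Gu-\theta S,\ \ \omega^2\Ex d^2-\Ex e^2\big)
\]
over all patterns. A mixture of patterns is a pattern, so $\mathcal Z$ is convex. It does not meet the open positive orthant: for $S>0$ this follows from the definition of $\theta$, and for $S=0$ we have $\Gu\le0$. Hence some nonzero vector $(\lambda,\lambda',\nu)\ge0$ has a nonpositive inner product with all of $\mathcal Z$. The pattern $a=b=e=0$, $d=\pm1$ shows that $\lambda+\lambda'>0$. We normalize so that $\lambda+\lambda'=1$.

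Fix $(a,b)\in\R^2$ and put
\[
F(d,e)=\varphi_\lambda(a+d,b+e)-\varphi_\lambda(a,b)+\theta\,\pu(a,b)+\nu(e^2-\omega^2d^2).
\]
Then $\Ex F(d,e)\ge0$ for every finitely supported $(d,e)$ with $\Ex d=0$. One-point laws give $F(0,e)\ge0$. Two-point laws give
\[
F(d_1,e_1)/d_1\le F(d_2,e_2)/d_2\qquad\text{whenever }d_1<0<d_2 .
\]
Thus $\psi(a,b):=\inf_{d>0,\,e}F(d,e)/d$ is finite, and $F(d,e)\ge\psi(a,b)\,d$ for all $d$ and $e$. This is \eqref{edual} with $\theta$ in place of $\delta$ and with $\sigma=0$.

\smallskip
\emph{Making $\sigma$ positive.} Multiply this inequality by $1-\sigma$ and add $\sigma$ times \eqref{emid}. For small $\sigma>0$, we obtain \eqref{edual} with new $\lambda\in(0,1)$, $\nu$ and $\psi$, and with $\delta_0=(1-\sigma)\theta+\sigma/4<\delta$ in place of $\delta$.

\smallskip
\emph{Making $\psi$ simple.} Partition the curve $|a|+|b|=1$ into finitely many segments with rational endpoints and $\ell_1$-diameter at most $\varepsilon<1$. Choose a point $(a_0,b_0)$ in each segment. On that segment, replace $\psi$ by a rational constant within $\varepsilon$ of $\psi(a_0,b_0)$. Also replace $\lambda$ by a rational number in $(0,1)$ within $\varepsilon$ of it. By Lemma \ref{lbasic}(ii), (iii), the new value of
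\[
\varphi_\lambda(a+d,b+e)-\varphi_\lambda(a,b)-\psi(a,b)\,d
\]
differs from its old value at $(a_0,b_0,d,e)$ by at most $C_0\varepsilon(1+d^2+e^2)$, where $C_0$ is absolute. So \eqref{edual} holds on the curve with the constants
\[
\nu+C_0\varepsilon,\qquad\sigma-C_0\varepsilon(1+\omega^2),\qquad\delta_0+C_0\varepsilon .
\]
For small $\varepsilon$, the second is positive and the third is less than $\delta$. Extend $\psi$ by positive homogeneity of degree one. Both sides of \eqref{edual} are positively homogeneous of degree two, so it holds for all $(a,b)\ne(0,0)$. The case $(a,b)=(0,0)$ follows by taking a limit.
\end{proof}

\section{Proof of Lemma \ref{lest}}\label{aest}
\begin{proof}
The constants in $O(\cdot)$ are absolute. Write $D_\tau=d_\tau[z]$. Then
\[
\Ex D_1^2=0.01\,r^2,\qquad\Ex D_2^2=1.99\,r^2,\qquad\Ex_{\tau,o}\,\xi_\tau[z]^2=r^2 .
\]
Replace the residual pair by $(\frac12+D_1,-\frac12)$ if $\tau=1$, and by $(D_2,-1)$ if $\tau=2$. In Lemma \ref{lbasic}(iii), this change has $\Delta\le2\kappa+\omega r$, and the new pairs satisfy $(\Ex\pu)^{1/2}\le1+r$. So $\gl$ and $\gu$ change by $O(\omega^4+\omega r+\omega r^2)$. For the new pairs, we use
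\begin{align*}
\pu(\tfrac12+x,\tfrac12)&=(1+x)^2+2(-x-\tfrac12)_+,&\pu(x,1)&=1+x^2+2|x|,\\
\pl(\tfrac12+x,\tfrac12)&=x+x^2-x_+-(-x-1)_+,&\pl(x,1)&=x^2-1-2(|x|-1)_+ .
\end{align*}
Averaging over the two types gives
\begin{align}
\gu&=1+r^2+\Ex|D_2|+\Ex(-D_1-\tfrac12)_++O(\omega^4+\omega r+\omega r^2),\label{egu}\\
\gl&=-\tfrac12+r^2-\tfrac14\Ex|D_1|-\Lambda+O(\omega^4+\omega r+\omega r^2),\label{egl}
\end{align}
where $\Lambda=\frac12\Ex(-D_1-1)_++\Ex(|D_2|-1)_+$. Since $(|x|-1)_+\le x^2/4$, we have $0\le\Lambda\le r^2/2$.

We use the following normal approximation, obtained by scaling \cite[Theorem 3.1]{cgs}. Let $X$ be a sum of independent centered variables, each bounded by $L$ in absolute value, and let $G$ be a centered Gaussian variable with the same variance. Then $|\Ex f(X)-\Ex f(G)|\le3L$ for every $1$-Lipschitz $f$. For $D_1$ and $D_2$ we may take $L=Q\|z\|_\infty=\chi/7$. Using $\Ex|G|=\sqrt{2/\pi}\,(\Ex G^2)^{1/2}$, $\Ex G^4=3(\Ex G^2)^2$ and $(|x|-1)_+\le x^4/8$, we obtain
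\begin{equation}\label{eclt}
\Ex|D_2|\ge r-3L,\qquad\tfrac14\Ex|D_1|\le0.02\,r+L,\qquad\Lambda\le2r^4+6L .
\end{equation}

(i) and (ii). We have $\delta_1\gu=O(\omega^2+\omega^2r^2)$. By \eqref{egu}, \eqref{egl} and \eqref{eclt},
\begin{align*}
(1-\delta_1)\gu+\chi&\ge1+r^2+r-O(\omega^2+\omega r+\omega r^2),\\
\gl-\delta_1\gu+\chi&\ge-\tfrac12+r^2-0.02\,r-\min\{2r^4,\tfrac12r^2\}-O(\omega^2+\omega r+\omega r^2).
\end{align*}
If $r\le0.1$, then $2r^4\le0.002\,r$, and the terms $O(\omega r+\omega r^2)$ are at most $0.001\,r$ for small $\omega$. Both claims follow. If $r>0.1$, then the error terms are $O(\omega r^2)$ and $0.02\,r\le0.2\,r^2$. For small $\omega$, the right-hand sides are therefore at least $1$ and $-\frac12$, respectively.

(iii) Let $(u,v)$ be the random residual pair in the definition of $\gu$. By Jensen's inequality and \eqref{eclt},
\[
\Ex|\tfrac12+D_1|\ge\tfrac12,\qquad\Ex|\kappa+D_2|\ge\max\{\kappa,\ \Ex|D_2|-\kappa\}\ge\kappa+(r-2\kappa)_+-\chi .
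\]
Also $\Ex|v|\ge\Ex_\tau b_\tau-\omega r$, and $a_\tau+b_\tau=1$. Since $x^2\ge2x-1$ and $2\omega\le1$,
\[
\gu\ge2\,\Ex(|u|+|v|)-1\ge1+(r-2\kappa)_+-2\omega r-\chi\ge1-4\kappa\omega-\chi .
\]
The claim follows from $\kappa\le5\omega^4$.

(iv) Here $|D_1|=r/10<\frac12$, and $\Ex|D_2|=(r/t)\,\Ex|d_2|\le2\kappa r/t=O(\omega r)$. Since $\omega\le r\le0.1$, the errors in \eqref{egu} and \eqref{egl} are $O(\omega r)$. This gives both inequalities. If $r=t$, then $z$ is a standard basis vector. We have $a_\tau+d_\tau\ge0$ and $0\le\omega^2(1+d_\tau)\le b_\tau$; for $\tau=2$, the last inequality holds because $\omega^2Q=\frac12$. Hence $|u|+|v|=(1-\omega^2)(1+d_\tau)$, and
\[
\gu=(1-\omega^2)^2(1+t^2)=1-\omega^2.\qedhere
\]
\end{proof}

\end{document}
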